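# Random zero-sum games and dimers on half a network – The exact law of the survivors in the antisymmetric Lotka-Volterra equation with sign-symmetric weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which states survive in the antisymmetric Lotka-Volterra equation (ALVE) when the interaction network is prescribed and the weights are independent, continuous and symmetric about zero. For complete networks, half of the states are known to survive on average. Here we determine the distribution of the set of survivors on every finite network. It does not depend on the distributions of the weights and is governed by a dimer problem. Delete each node with probability 1/2 and mark the remaining nodes that some maximum matching leaves uncovered. A given set is then exactly twice as likely to be a connected component of the survivors as to be a connected component of the marked nodes. We also prove a law of large numbers for the fraction of survivors, whenever the monomer density of the diluted network has a limit that is differentiable at dilution 1/2. For Erdős–Rényi networks of fixed mean degree $c$, we compute this fraction and find a phase transition at $c=2e$. There the fraction takes its minimum $1/e$, and above it a unique giant community of interacting survivors appears. On the square lattice, correlations between survivors decay exponentially.

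## 1. Introduction

*Topology and diversity.* How many species of a large interacting system persist, and how does the answer depend on who interacts with whom? The ALVE is a natural model for this question. It describes evolutionary zero-sum games and the condensation of driven-dissipative bosons, and its set of surviving states depends on the interaction matrix alone [1, 2].

*Coexistence networks.* Geiger, Knebel and Frey [3] connected the coexistence of all states to the near-perfect matchings of the interaction network. They constructed networks on which all states coexist for every choice of interaction strengths. Such networks are exceptional. Typically many states die out, and one would like to know which ones remain.

*Random weights on complete networks.* If all pairs of states interact with random signs, every set of odd size is equally likely to be the set of survivors. This result is due to Fisher and Reeves [4] for tournaments, and to Chawanya and Tokita [1] and Brandl [5] for more general weights. Allesina and Levine [6] developed its ecological meaning. The same symmetry underlies the classical results of Wendel [7] and Cover [8].

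*What happens on other networks?* On a complete network, the kernel of the survivors' interaction matrix is one-dimensional. On a sparse network, its dimension can be proportional to the number of states, and survival depends on a large system of inequalities among the weights. Knebel, Weber, Krüger and Frey [2] studied random networks numerically. They observed that the number of survivors is smallest at a connectivity inversely proportional to the number of states. To our knowledge, neither the position nor the depth of this minimum has been derived.

*This work: the law of the survivors.* For independent, continuous and sign-symmetric weights, we obtain three results.

1. On every finite network, the law of the survivors is given by maximum matchings on a random half of the nodes (Theorem 1).
2. On large networks, the fraction of survivors converges if the limiting monomer density exists and is differentiable at dilution 1/2 (Theorem 2). No assumption on the degrees is needed.
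3. On Erdős–Rényi networks, the limiting fraction has its minimum $1/e$ at mean degree $2e$, which is also the threshold for a giant community (Theorem 3).

*Organization of this manuscript.* Sections 2 and 3 introduce the dynamics and the dimer problem. Section 4 states the general results, and Section 5 evaluates them for specific networks. Section 6 describes applications, and Section 7 concludes. The proofs are in the Supplementary Material, Sections S1–S4.

## 2. The ALVE with random weights

### 2.1 Definition of the model

*The ALVE.* Let $G=(V,E)$ be a finite simple undirected graph with $n$ nodes, called states. Let $A=(a_{uv})$ be a real antisymmetric matrix with $a_{uv}=0$ unless $uv\in E$. The concentrations start from positive values and obey
$$\frac{d}{dt}x_v=x_v\,(A\mathbf x)_v ,\qquad v\in V. \tag{1}$$

*Random weights.* Throughout, **the weights of different edges are independent, and each has a distribution that is symmetric about zero and has no atoms.** The distributions may differ from edge to edge. In particular, the direction of each link is decided by a fair coin.

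### 2.2 Survivors and communities

*Survivors.* By a theorem of Tucker [9], there is a unique set $I=I(A)\subseteq V$ for which some vector $\mathbf y$ satisfies
$$y_v>0,\ (A\mathbf y)_v=0\quad (v\in I),\qquad y_v=0,\ (A\mathbf y)_v<0\quad (v\notin I). \tag{2}$$
The concentrations in $I$ stay bounded away from zero. All others tend to zero and are integrable in time [2]. We call $I$ the set of *survivors*.

*Communities.* We call the connected components of the induced subnetwork $G[I]$ *communities*. A community with one state comes to rest, because the concentrations of all its neighbors are integrable. Persistent oscillations are therefore confined to larger communities.

## 3. Maximum matchings on a diluted network

*Monomers.* For $U\subseteq V$, let $\eta(U)$ be the number of nodes, or monomers, left uncovered by a maximum matching of $G[U]$. Adding or removing a node changes $\eta$ by exactly one.

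Let $D(U)$ be the set of nodes of $U$ that are uncovered in at least one maximum matching. We call the components of $G[D(U)]$ the *monomer regions* of $U$. By the Gallai–Edmonds theorem [10], each region is factor-critical: deleting any one of its nodes leaves a graph with a perfect matching.

A new node $v\notin U$ enlarges the maximum matching exactly when it has a neighbor in $D(U)$. Hence
$$v\in D(U\cup\{v\})\iff \eta(U\cup\{v\})=\eta(U)+1\iff v\text{ has no neighbor in }D(U). \tag{3}$$

*Dilution.* Let $H_p\subseteq V$ contain each node independently with probability $p$, and write $H=H_{1/2}$. The *monomer density* of $G$ is
$$g_G(p)=\frac1n\,\mathbb E\,\eta(H_p).$$

*A multiplicity defined by matchings.* For $U,X,T\subseteq V$, with $\triangle$ denoting symmetric difference, put
$$r_U(X)=\eta(U)-\min_{Y\subseteq X}\eta(U\triangle Y),\qquad R_T(U)=\sum_{X\subseteq T}(-1)^{|X|-r_U(X)}. \tag{4}$$
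These numbers depend on $G$ only. We show in Section S1 that $R_T(U)$ counts the regions of a hyperplane arrangement, so it is never negative.

## 4. The law of the survivors

*Overview of this section.* We state the correspondence between survivors and monomers, illustrate it, and draw two consequences valid on all networks. We then turn to large networks.

### 4.1 Survivors and monomers

**Theorem 1.** *Let $G$ be any finite network with random weights as in Section 2.1.*

*(a) For all $J\subseteq T\subseteq V$,*
$$\mathbb P(I\cap T=J)=\mathbb E\big[R_T(H)\,\mathbf 1\{H\cap T=J\}\big]. \tag{5}$$
*In particular, the law of $I$ depends on $G$ only.*

*(b) For every nonempty $K\subseteq V$,*
$$\mathbb P(K\text{ is a community})=2\,\mathbb P(K\text{ is a monomer region of }H). \tag{6}$$

*(c) For every state $v$,*
$$\mathbb P(v\in I)=\mathbb P\big(v\in D(H)\mid v\in H\big),\qquad\text{and}\qquad \frac{\mathbb E|I|}{n}=\frac{1+g_G'(1/2)}{2}. \tag{7}$$

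*Illustration of the theorem.* At each node, condition (2) makes a nonlinear choice between the constraints $y_v=0$ and $(A\mathbf y)_v=0$. Equation (5) says that, at all nodes outside $T$, this choice may be made by a fair coin and the inequalities may be dropped. What remains is the kernel of a random principal submatrix, which is controlled by matchings.

*Example of the pretzel network.* Take the triangles $\{1,2,3\}$ and $\{2,3,4\}$ with a common edge, the graph of the pretzel network in [3]. Of the 16 possible sets $H$, four have the monomer regions $\{1\}$ and $\{4\}$ in the following way: both regions occur for $H=\{1,4\}$, $\{1,2,4\}$ and $\{1,3,4\}$, and each occurs once more when $H$ is that single node. Each of $\{2\}$, $\{3\}$, $\{1,2,3\}$ and $\{2,3,4\}$ is a monomer region only when it equals $H$. By (6), each of these four sets is the set of survivors with probability $1/8$. With the remaining probability $1/2$, the survivors are $\{1,4\}$.

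### 4.2 Two consequences for arbitrary networks

*No topology causes a mass extinction.* Let $h_2$ denote the binary entropy function.

**Corollary 1.** *For every network with $n$ states and every $0<\delta\le 1/2$,*
$$\mathbb P(|I|\le\delta n)\le 2^{(2h_2(\delta)-1)n}.$$

Since $h_2(0.11)<1/2$, more than 11% of the states survive, except with exponentially small probability.

*Percolation limits the range of influence.* For $W\subseteq V$, let $I_W$ be the set of survivors of the ALVE on $G[W]$.

**Corollary 2.** *For $T\subseteq W\subseteq V$, the total variation distance between the laws of $I\cap T$ and $I_W\cap T$ is at most the probability that $G[H\cup T]$ contains a path from $T$ to $V\setminus W$.*

### 4.3 Large networks

Equation (7) involves a derivative, and derivatives need not commute with the limit of large networks. Moreover, one node can change the status of a macroscopic number of others, so concentration is not evident either. The next theorem resolves both difficulties.

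**Theorem 2.** *Let $G_n$ be networks with $n\to\infty$ states and random weights as in Section 2.1. Suppose that $g_{G_n}(p)\to g(p)$ for all $p$ near $1/2$, and that $g$ is differentiable at $1/2$. Then*
$$\frac{|I|}{n}\longrightarrow\frac{1+g'(1/2)}{2}\qquad\text{in probability.}$$

The proof in Section S2 rests on a convexity property. On every network, $g_G''(p)\ge-1/(p(1-p))$.

## 5. Specific networks

### 5.1 Regular networks of large degree

*Half of the states survive.* Let $G_n$ be $d$-regular, with $d\to\infty$ arbitrarily slowly, and fix $p\in(0,1)$ and $\varepsilon>0$. Delete from $G_n[H_p]$ all nodes of degree above $(1+\varepsilon)pd$. On average, $(1-o(1))p^2nd/2$ edges remain. By Vizing's theorem, they split into at most $(1+\varepsilon)pd+1$ matchings. Since $\varepsilon$ is arbitrary, $g\equiv0$, and Theorem 2 gives $|I|/n\to1/2$. The classical value for complete networks thus holds on all such sequences.

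### 5.2 Locally tree-like networks

*Prescribed degrees.* Sparse random networks with prescribed degrees converge locally to unimodular Galton–Watson trees. Their monomer density was found by Karp and Sipser [11] in the Poisson case and by Bordenave, Lelarge and Salez [12] in general. Let $\varphi$ be the generating function of the degree distribution, and put
$$f(x)=\frac{\varphi'(1-x/2)}{\varphi'(1)},\qquad \varrho(x)=\frac{\varphi(1-x/2)+\varphi(1-f(x)/2)}{2}.$$

**Corollary 3.** *Let $G_n$ converge locally to the unimodular Galton–Watson tree of a degree distribution with finite variance that is not concentrated on $\{0,1\}$. Suppose that $\varrho$ takes the same value at all maximizers of $4\varrho(x)+\varphi'(1)\,xf(x)$ on $[0,1]$. Then $|I|/n$ converges to this value in probability.*

### 5.3 Erdős–Rényi networks

*The two phases.* Let each pair of states interact independently with probability $c/n$. For $c\le 2e$, define $\rho(c)$ and $\kappa(c)$ by
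$$\rho=e^{-c\rho/2},\qquad\kappa=0. \tag{8}$$
For $c>2e$, define them through the parameter $\theta>0$ by
$$c=\frac{2\theta\,e^{\theta\coth\theta}}{\sinh\theta},\qquad \rho=e^{-\theta\coth\theta}\cosh\theta,\qquad \kappa=e^{-\theta\coth\theta}\big(\sinh\theta-\theta e^{-\theta}\big). \tag{9}$$

**Theorem 3.** *Fix $c>0$ and give the Erdős–Rényi network random weights as in Section 2.1. The following limits hold in probability as $n\to\infty$.*

*(a) The fraction of survivors tends to $\rho(c)$. This function decreases strictly from $1$ to $1/e$ on $(0,2e]$ and increases strictly from $1/e$ to $1/2$ on $[2e,\infty)$.*

*(b) The fraction of states in the largest community tends to $\kappa(c)$, which is positive if and only if $c>2e$. The fraction of states in all other communities with more than one state tends to zero.*

*Interpretation.* The minimum observed in [2] thus corresponds to a phase transition at $c=2e\approx5.44$. It is distinct from the percolation transition of the network at $c=1$, where $\rho$ is analytic. For $c\le2e$, all but a vanishing fraction of the survivors lose every interaction partner and come to rest. For $c>2e$, one giant factor-critical community remains among the isolated survivors. Its size grows as $\kappa\approx3(c-2e)/e^2$ near the transition.

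### 5.4 Lattices

*Thermodynamic limit.* Consider a locally finite lattice on which site percolation at $p=1/2$ has no infinite cluster. By Corollary 2, the law of $I_W\cap T$ converges for every finite $T$ as finite sets $W$ exhaust the lattice. The limit does not depend on their shapes.

*The chain.* A node lies in $D(H)$ exactly when it is retained and the runs of retained nodes on both sides have even length. The survival probability on the infinite chain is therefore $(2/3)^2=4/9$.

*The square lattice.* Here the site percolation threshold exceeds $1/2$ [13], so connection probabilities decay exponentially [14]. Apply Corollary 2 with $T=\{u,v\}$ and with $W$ the union of two balls around $u$ and $v$ whose radius is a third of their distance. For distant nodes, the survivors in the two balls are independent. Hence the covariance of the events $u\in I$ and $v\in I$ decays exponentially with the distance.

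## 6. Applications

*Coexistence of all states.* Take $K=V$ in (6). On a connected network, all states coexist with probability $2^{1-n}$ if the network is factor-critical, and with probability zero otherwise.

*Game theory.* The set $I$ is the union of the supports of the optimal strategies of the symmetric zero-sum game $A$. Theorem 1 gives its law when an arbitrary prescribed set of pairs of actions is tied. On the complete network, $D(H)$ equals $H$ for odd $|H|$ and is empty otherwise, which recovers the uniform law of [1, 5] for our weights.

*Dimers on diluted lattices.* The geometry of monomer regions has been studied in statistical physics [15, 16] and through combinatorial games [17]. By (6), the mean number of monomer regions of any given shape at dilution 1/2 determines the mean number of communities of that shape.

## 7. Summary and conclusion

*Summary.* For independent, continuous and sign-symmetric weights, the topology alone determines the law of the survivors of the ALVE. That law is given by a dimer problem on a random half of the network. The correspondence yields the limiting diversity of Erdős–Rényi networks and a phase transition at mean degree $2e$.

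*Outlook.* We have not determined the best constant in Corollary 1. We have also not verified the differentiability assumption of Theorem 2 for the cubic lattice. Finally, the sign symmetry is essential to our proof, so networks with prescribed or biased link directions are not covered.

## References

1. T. Chawanya and K. Tokita, J. Phys. Soc. Jpn. **71**, 429 (2002).
2. J. Knebel, M. F. Weber, T. Krüger and E. Frey, Nat. Commun. **6**, 6977 (2015).
3. P. M. Geiger, J. Knebel and E. Frey, *Topologically robust zero-sum games and Pfaffian orientation*, arXiv:1806.07339.
4. D. C. Fisher and R. B. Reeves, Linear Algebra Appl. **217**, 83 (1995).
5. F. Brandl, Games Econ. Behav. **104**, 674 (2017).
6. S. Allesina and J. M. Levine, Proc. Natl. Acad. Sci. USA **108**, 5638 (2011).
7. J. G. Wendel, Math. Scand. **11**, 109 (1962).
8. T. M. Cover, Ann. Math. Statist. **37**, 1796 (1966).
9. A. W. Tucker, in *Linear Inequalities and Related Systems* (Princeton University Press, 1956).
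10. L. Lovász and M. D. Plummer, *Matching Theory* (North-Holland, 1986).
11. R. M. Karp and M. Sipser, Proc. 22nd FOCS, 364 (1981).
12. C. Bordenave, M. Lelarge and J. Salez, *Matchings on infinite graphs*, arXiv:1102.0712.
13. J. van den Berg and A. Ermakov, Random Struct. Algorithms **8**, 199 (1996).
14. M. Aizenman and D. J. Barsky, Commun. Math. Phys. **108**, 489 (1987).
15. R. Bhola, S. Biswas, M. M. Islam and K. Damle, arXiv:2007.04974.
16. R. Bhola and K. Damle, arXiv:2311.05634.
17. R. Basu, A. E. Holroyd, J. B. Martin and J. Wästlund, arXiv:1505.07485.
18. A. Bouchet, Eur. J. Combin. **8**, 231 (1987).
19. R. O. Winder, SIAM J. Appl. Math. **14**, 811 (1966); T. Zaslavsky, Mem. Amer. Math. Soc. **154** (1975).
20. R. Cosson and L. Massoulié, arXiv:2601.07759.
21. A. E. Holroyd and J. B. Martin, Random Struct. Algorithms **59**, 495 (2021).
22. A. Coja-Oghlan, O. Cooley, M. Kang, J. Lee and J. B. Ravelomanana, *The sparse parity matrix*, Proc. SODA (2022).
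23. S. Janson, Combin. Probab. Comput. **18**, 205 (2009).

---

# Supplementary Material

Section S1 proves Theorem 1 and Corollaries 1 and 2. Section S2 proves Theorem 2. Section S3 proves Corollary 3 and Theorem 3(a), and Section S4 proves Theorem 3(b). We write $U\triangle v$ for $U\triangle\{v\}$, and similarly for unions and differences.

## S1. Proof of the correspondence between survivors and monomers

### S1.a Set-up of the proof

*Kernels.* For $U\subseteq V$, let
$$N(U)=\{\mathbf z\in\mathbb R^V:\ z_v=0\text{ for }v\notin U,\ (A\mathbf z)_v=0\text{ for }v\in U\}.$$
This is the kernel of the principal submatrix $A_U$.

We recall Tutte's argument [10]. The rank of an antisymmetric matrix is the largest size of a nonsingular principal submatrix. The Pfaffian of $A_W$ is a nonzero polynomial in the weights exactly when $G[W]$ has a perfect matching. A nonzero polynomial in independent atomless variables is almost surely nonzero. Hence, almost surely,
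$$\dim N(U)=\eta(U)\quad\text{for all }U. \tag{S1}$$
Fix a matrix $A$ with this property.

*Linear forms.* On $N(U)$, define $\ell_v(\mathbf z)=z_v$ for $v\in U$ and $\ell_v(\mathbf z)=-(A\mathbf z)_v$ for $v\notin U$. Let $N(U;X)$ be the subspace on which all $\ell_v$ with $v\in X$ vanish. At nodes of $X$, its vectors satisfy both $z_v=0$ and $(A\mathbf z)_v=0$. Thus, for fixed $X$, it depends only on $U\setminus X$. The following exchange property is familiar from isotropic systems [18].

**Lemma S1.** *The space $N(U;v)$ equals the smaller of $N(U)$ and $N(U\triangle v)$ and is a hyperplane in the larger. The forms $(\ell_v)_{v\in X}$ have rank $r_U(X)$ on $N(U)$.*

*Proof.* The space $N(U;v)=N(U\triangle v;v)$ has codimension at most one in two spaces whose dimensions differ by one. This gives the first claim.

Choose $U'=U\triangle Y$ with $Y\subseteq X$ and $\eta(U')$ minimal. By the first claim, every $\ell_v$ with $v\in X$ vanishes on $N(U')$. Hence $N(U;X)=N(U';X)=N(U')$, which has codimension $r_U(X)$ in $N(U)$. ∎

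*Active and parallel nodes.* Call $v$ *active* for $U$ if $\ell_v\ne0$ on $N(U)$, that is, if $\eta(U\triangle v)=\eta(U)-1$. A node of $U$ is active exactly when it lies in $D(U)$.

Call two active nodes *parallel* if their forms are proportional. This is an equivalence relation. By Lemma S1, distinct active nodes $u,v$ are parallel exactly when $\eta(U\triangle\{u,v\})=\eta(U)$. The only other possible value is $\eta(U)-2$.

### S1.b Counting sign vectors

**Lemma S2.** *The number of $\mathbf s\in\{\pm1\}^T$ for which some $\mathbf z\in N(U)$ has $s_v\ell_v(\mathbf z)>0$ for all $v\in T$ equals $R_T(U)$. Moreover, for $v\notin T$,*
$$R_{T\cup v}(U)+R_{T\cup v}(U\triangle v)=R_T(U)+R_T(U\triangle v). \tag{S2}$$

*Proof.* For a subspace $N\subseteq N(U)$, let $C_T(N)$ count the sign vectors attained in $N$, with $C_\emptyset=1$. Each such sign vector defines a nonempty open convex subset of $N$. If $\ell_v\neq0$ on $N$, then $\ell_v$ takes both signs on this subset when the subset meets $\ker\ell_v$, and exactly one sign otherwise. Therefore
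$$C_{T\cup v}(N)=C_T(N)+C_T(N\cap\ker\ell_v). \tag{S3}$$
If $\ell_v=0$ on $N$, the same equation holds with a minus sign, because both sides then vanish. Induction on $|T|$ gives $C_T(N)=\sum_{X\subseteq T}(-1)^{|X|-\operatorname{rank}X}$, the formula of Winder and Zaslavsky [19]. With Lemma S1, this proves the first claim.

For (S2), we may assume that $N(U)$ is the larger space. Then $N(U\triangle v)=N(U)\cap\ker\ell_v$, and the forms indexed by $T$ are the same for $U$ and $U\triangle v$. So (S3) reads $R_{T\cup v}(U)=R_T(U)+R_T(U\triangle v)$. Finally, $R_{T\cup v}(U\triangle v)=0$, since $v$ is not active for $U\triangle v$. ∎

### S1.c Proof of Theorem 1

*Part (a).* We use the sign symmetry as in [4, 5, 7]. For $\mathbf s\in\{\pm1\}^V$, let $\Sigma=\operatorname{diag}(\mathbf s)$. The matrix $\Sigma A\Sigma$ has the same law as $A$. Substituting $\mathbf z=\Sigma\mathbf y$ in (2) shows that $I(\Sigma A\Sigma)=U$ exactly when some $\mathbf z\in N(U)$ has $s_v\ell_v(\mathbf z)>0$ for all $v$. Averaging over $\mathbf s$ gives
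$$\mathbb P(I=U)=2^{-n}R_V(U). \tag{S4}$$

The family of sets $U$ with $U\cap T=J$ is invariant under $U\mapsto U\triangle v$ for every $v\notin T$. We can thus use (S2) to remove the nodes of $V\setminus T$ from the subscript one at a time:
$$\sum_{U:\,U\cap T=J}R_V(U)=\sum_{U:\,U\cap T=J}R_T(U).$$
Together with (S4), this is (5).

*Part (b).* Both sides vanish unless $G[K]$ is connected, so assume that it is. If $u,v\in U$ are adjacent, then $\eta(U\setminus\{u,v\})\ge\eta(U)$, because the edge $uv$ extends any matching of the smaller graph. Hence adjacent nodes of $D(U)$ are parallel.

For a nonempty connected set $T\subseteq U$, Lemma S2 now gives $R_T(U)=2$ if $T\subseteq D(U)$, and $R_T(U)=0$ otherwise. By (5),
$$\mathbb P(T\subseteq I)=2\,\mathbb P(T\subseteq D(H)). \tag{S5}$$

Let $\partial K$ be the set of neighbors of $K$ outside $K$. For any $W\subseteq V$,
$$\mathbf 1\{K\text{ is a component of }G[W]\}=\sum_{Y\subseteq\partial K}(-1)^{|Y|}\,\mathbf 1\{K\cup Y\subseteq W\}.$$
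Every set $K\cup Y$ is connected, so (S5) gives (6).

*Two communities.* Section S4 needs a variant of this argument. Let $K\ni u$ and $K'\ni u'$ be disjoint, nonadjacent, connected sets, and let $T=K\cup K'\cup Y$ with $Y\subseteq\partial(K\cup K')$. If $T\subseteq D(U)$, every node of $T$ is parallel to $u$ or $u'$. Then $R_T(U)=2^{r_U(\{u,u'\})}\le4$, and this value does not depend on $Y$. The same inclusion–exclusion yields
$$\mathbb P(K,K'\text{ are communities})\le4\,\mathbb P(K,K'\text{ are monomer regions of }H). \tag{S6}$$

*Part (c).* The first formula is (S5) for $T=\{v\}$. Write $\Delta_v\eta(U)=\eta(U\cup v)-\eta(U\setminus v)$. By (3), $\mathbb E\,\Delta_v\eta(H)=2\,\mathbb P(v\in I)-1$. Summing over $v$ gives $n\,g_G'(1/2)=2\,\mathbb E|I|-n$. ∎

### S1.d Proof of Corollaries 1 and 2

*Corollary 1.* We use a union bound, as is done for dense games in [20]. Put $B=\sum_{j\le\delta n}\binom nj\le2^{h_2(\delta)n}$. There are $B$ sets $U$ with $|U|\le\delta n$. For each of them $R_V(U)\le B$, because $n$ hyperplanes cut a space of dimension at most $\delta n$ into at most $B$ regions. Now apply (S4). ∎

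*Corollary 2.* Given $H\setminus T$, put $q(J)=2^{-|T|}R_T((H\setminus T)\cup J)$ for $J\subseteq T$. These numbers are nonnegative. Applying (S2) to each node of $T$ shows that they sum to one. By (5), the law of $I\cap T$ is the average of the probability distributions $q$.

Since $\eta$ is additive over components, $q$ depends only on the components of $G[H\cup T]$ that meet $T$. If these lie in $W$, then $G$ and $G[W]$ give the same $q$. ∎

## S2. Proof of the law of large numbers

### S2.a Semiconvexity of the monomer number

*Two nodes.* Fix the status of all nodes except $u$ and $v$. The four remaining configurations form a square, along whose sides $\eta$ changes by $\pm1$. There are three cases.

- If $\Delta_u\Delta_v\eta=0$, then $\eta$ is affine on the square. Both nodes are active at exactly one corner, and they are not parallel there.
- If $\Delta_u\Delta_v\eta=2$, they are parallel when both are present or both are absent. Otherwise neither is active.
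- If $\Delta_u\Delta_v\eta=-2$, they are parallel when exactly one is present. Otherwise neither is active.

*Unequal dilution.* Retain each node $v$ independently with probability $p_v\in(0,1)$. The expected monomer number $F(\mathbf p)$ is a multilinear polynomial with $|\partial_vF|\le1$. Put $w_v=1/p_v$ if $v$ is retained and $w_v=-1/(1-p_v)$ otherwise.

**Lemma S3.** *With $Q$ ranging over the parallel classes of active nodes,*
$$\sum_{u\ne v}\partial_u\partial_vF=\mathbb E\sum_Q\Big(\sum_{v\in Q}w_v\Big)^2-\mathbb E\sum_{v\text{ active}}w_v^2\ \ge\ -\sum_v\frac1{p_v(1-p_v)}. \tag{S7}$$

*Proof.* Condition on all nodes except $u$ and $v$. The probability of a corner, multiplied by $w_uw_v$, is $+1$ if the two nodes have the same status and $-1$ otherwise. In each of the three cases, the conditional mean of $w_uw_v\mathbf 1\{u,v\text{ parallel}\}$ therefore equals $\Delta_u\Delta_v\eta$. Take expectations and sum over ordered pairs. The inequality follows from $\mathbb Ew_v^2=1/(p_v(1-p_v))$. ∎

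### S2.b Proof of Theorem 2

*Notation.* Write $g_n=g_{G_n}$, $\mu=g'(1/2)$ and $b_n=g_n''(1/2)$. Let $\xi_v=\pm1$ according to whether $v\in H$, and let $\sigma_v=\pm1$ according to whether $v\in I$. Put
$$Z=\sum_v\sigma_v=2|I|-n,\qquad \Phi=\sum_v\Delta_v\eta(H).$$
We show that $Z/n\to\mu$ in $L^2$.

*Step 1: Reduction to the dimer problem.* By Theorem 1(c), $\mathbb EZ=\mathbb E\Phi$. For $u\neq v$, equation (5) gives $\mathbb E\,\sigma_u\sigma_v=\mathbb E[\xi_u\xi_vR_{\{u,v\}}(H)]$. We average over the square of $u$ and $v$.

In the affine case, $R_{\{u,v\}}$ equals 4 at the corner with $\xi_u=\Delta_u\eta$ and $\xi_v=\Delta_v\eta$, and vanishes elsewhere. The average is $\Delta_u\eta\,\Delta_v\eta$. In the other two cases, $R_{\{u,v\}}$ equals 2 at the two parallel corners and vanishes elsewhere. The average is then $\frac12\Delta_u\Delta_v\eta$, while $\Delta_u\eta\,\Delta_v\eta$ averages to zero.

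Summing over pairs gives $\mathbb EZ^2=\mathbb E\Phi^2+nb_n/2$. Hence
$$\mathbb E(Z/n-\mu)^2=\mathbb E(\Phi/n-\mu)^2+\frac{b_n}{2n}. \tag{S8}$$

*Step 2: Derivatives of $g_n$.* By Lemma S3, $g_n(p)+3p^2$ is convex on $[1/4,3/4]$. Its derivative is therefore bounded above and below by difference quotients. Since the limit is differentiable at $1/2$,
$$g_n'(p_n)\to\mu\quad\text{whenever }p_n\to1/2. \tag{S9}$$

Next, $n\,g_n'''(p)$ is the covariance of $\eta(H_p)$ with the sum of $w_uw_vw_{v'}$ over ordered triples of distinct nodes. For $p\in[1/4,3/4]$, this sum has variance $O(n^3)$. The Efron–Stein inequality gives $\operatorname{Var}\eta(H_p)\le n/4$. Thus $|g_n'''|\le Cn$ on this interval, with an absolute constant $C$.

For fixed $\tau>0$ and large $n$, Taylor's formula gives
$$\big|g_n'(\tfrac12+\tau/\sqrt n)-g_n'(\tfrac12)-\tau b_n/\sqrt n\big|\le C\tau^2/2 .$$
Using (S9) and then letting $\tau\to0$, we obtain $b_n=o(\sqrt n)$. Consequently, $\varepsilon=n^{-1/4}(1+|b_n|)^{-1/2}$ satisfies
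$$\varepsilon\sqrt n\to\infty,\qquad\varepsilon\,(1+|b_n|)\to0. \tag{S10}$$

*Step 3: A smoothed version of $\Phi$ is concentrated.* Resample the status of each node independently with probability $\varepsilon$. Let $\Phi_\varepsilon$ be the conditional mean of the resulting value of $\Phi$, given $H$. For $|t|\le\varepsilon/4$, define
$$\psi(t)=F(\mathbf p(t)),\qquad p_v(t)=(1-\varepsilon)\mathbf 1\{v\in H\}+\varepsilon/2+t .$$
Then $\psi'(0)=\Phi_\varepsilon$. Multilinearity gives $\mathbb E\psi(t)=n\,g_n(\frac12+t)$, and Efron–Stein gives $\operatorname{Var}\psi(t)\le n/4$. By Lemma S3, $\psi''\ge-8n/\varepsilon$. Hence, for $0<t\le\varepsilon/4$,
$$\frac{\psi(0)-\psi(-t)}{nt}-\frac{4t}\varepsilon\ \le\ \frac{\Phi_\varepsilon}n\ \le\ \frac{\psi(t)-\psi(0)}{nt}+\frac{4t}\varepsilon .$$

Take $t=\varepsilon^{1/2}n^{-1/4}$. By (S10), $t/\varepsilon\to0$ and $t\sqrt n\to\infty$. The two difference quotients have means tending to $\mu$ by (S9), and standard deviations at most $1/(t\sqrt n)$. Thus $\Phi_\varepsilon/n\to\mu$ in $L^2$.

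*Step 4: Smoothing changes little.* Expand $\Phi=\sum_X\hat\Phi(X)\prod_{v\in X}\xi_v$. Smoothing multiplies $\hat\Phi(X)$ by $(1-\varepsilon)^{|X|}$, so
$$\mathbb E(\Phi-\Phi_\varepsilon)^2\le\varepsilon\sum_X|X|\,\hat\Phi(X)^2=\frac\varepsilon4\sum_u\mathbb E(\Delta_u\Phi)^2 .$$

The quantity $\Delta_u\Phi=\sum_{v\ne u}\Delta_u\Delta_v\eta$ does not depend on the status of $u$, and $u$ is active for exactly one status. Suppose that $u$ is active, with parallel class $Q$, and write $\xi(Q)=\sum_{v\in Q}\xi_v$. By the three cases of Section S2.a, $\Delta_u\Delta_v\eta$ equals $2\xi_u\xi_v$ for $v\in Q\setminus u$ and vanishes for $v\notin Q$. Hence $\Delta_u\Phi=2\xi_u\xi(Q)-2$.

At $p=1/2$, equation (S7) reads $nb_n=4\,\mathbb E\sum_Q\xi(Q)^2-2n$. Therefore
$$\sum_u\mathbb E(\Delta_u\Phi)^2\le16\,\mathbb E\sum_Q|Q|\big(\xi(Q)^2+1\big)\le4n^2(b_n+4).$$
By (S10), $\mathbb E(\Phi-\Phi_\varepsilon)^2=o(n^2)$. Thus $\Phi/n\to\mu$ in $L^2$, and (S8) completes the proof. ∎

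## S3. The fraction of survivors on locally tree-like networks

### S3.a Proof of Corollary 3

We use Theorem 2 of [12]. Suppose that finite graphs converge locally to the unimodular Galton–Watson tree with degree generating function $\phi$ and finite mean. Then their fraction of monomers tends to
$$\max_{x\in[0,1]}\Big[x\phi'(1-x)+\phi(1-x)+\phi\Big(1-\frac{\phi'(1-x)}{\phi'(1)}\Big)-1\Big].$$

For $0<p<1$, the graphs $G_n[H_p]$ converge locally in probability to the tree with $\phi(z)=\varphi(1-p+pz)$. Put $f_p(x)=\varphi'(1-px)/\varphi'(1)$ and
$$\Psi(p,y,z)=p\,[\varphi(1-y)+\varphi(1-z)-1]+\varphi'(1)\,yz .$$
Then $g(p)=\max_xM(p,x)$, where $M(p,x)=\Psi(p,px,pf_p(x))$ is continuously differentiable.

At $(y,z)=(px,pf_p(x))$, we have
$$\partial_y\Psi=0,\qquad\partial_z\Psi=p\,\varphi'(1)\,\big(x-f_p(f_p(x))\big).$$
Since $f_p'<0$, the derivative $\partial_xM$ has the sign of $f_p(f_p(x))-x$. This expression is nonnegative at $0$ and nonpositive at $1$. Every maximizer, including one at an endpoint, is therefore a fixed point of $f_p\circ f_p$, and $\partial_z\Psi$ vanishes there.

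At $p=1/2$, the maximizers are those named in the corollary, and they satisfy $\partial_pM=\partial_p\Psi=2\varrho(x)-1$. By Danskin's envelope theorem, the one-sided derivatives of $g$ are the largest and smallest values of $\partial_pM$ over the maximizers. These agree by assumption, so Theorem 2 applies. ∎

### S3.b Proof of Theorem 3(a)

Erdős–Rényi graphs converge locally in probability to the Poisson tree. Passing to almost surely convergent subsequences, we may apply Corollary 3. With $\lambda=c/2$, we have $f(x)=e^{-\lambda x}$. At fixed points of $f\circ f$, moreover, $\varrho(x)=(x+f(x))/2$.

*Fixed points.* The map $f$ has a unique fixed point $\gamma$. Any other fixed points of $f\circ f$ form pairs $\alpha<\beta$ exchanged by $f$. Put $2\theta=\lambda(\beta-\alpha)$. Then $\beta/\alpha=e^{2\theta}$, and the equations for the pair are equivalent to
$$\lambda\alpha=\frac{\theta e^{-\theta}}{\sinh\theta},\qquad\lambda\beta=\frac{\theta e^{\theta}}{\sinh\theta},\qquad\lambda=\frac{\theta\,e^{\theta\coth\theta}}{\sinh\theta}.$$
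The last expression increases strictly from $e$ to $\infty$, since its logarithmic derivative is $1/\theta-\theta/\sinh^2\theta>0$. So there is one pair for $\lambda>e$ and none for $\lambda\le e$. In the latter case we set $\alpha=\beta=\gamma$.

*Maximizers.* For $\lambda>e$, we have $(f\circ f)'(\gamma)=(\lambda\gamma)^2>1$, so $\gamma$ is a strict local minimum of $M(1/2,\cdot)$. In all cases, the maximizers thus lie in $\{\alpha,\beta\}$, and $|I|/n\to(\alpha+\beta)/2$. Substitution shows that the functions in (8) and (9) are
$$\rho=\frac{\alpha+\beta}2,\qquad\kappa=\frac{(\beta-\alpha)(1-\lambda\alpha)}2. \tag{S11}$$

*Monotonicity.* The fixed point $\gamma$ decreases strictly with $\lambda$ and equals $1/e$ at $\lambda=e$. For $\lambda>e$, we have $d\log\rho/d\theta=(\theta-\tanh\theta)/\sinh^2\theta>0$, and $\rho\to1/2$ as $\theta\to\infty$. ∎

## S4. Proof of the existence of the giant community

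*Structure of the proof.* Let $\Gamma=G[H]$ and $D=D(H)$. For $\lambda>e$, we show that $\Gamma$ has a giant monomer region with probability tending to $1/2$. The factor 2 in (6) then produces one giant community with probability tending to one, abbreviated w.h.p.

The graph $\Gamma$ has $n/2+o(n)$ nodes and converges locally to the Poisson tree of mean $\lambda$. Its squared degrees sum to $O(n)$ w.h.p. By Cauchy–Schwarz, any $\delta n$ nodes therefore meet $O(\sqrt\delta\,n)$ edges.

*Step 1: Local bounds on $D$.* We use the standard tree recursion of [11, 21]. Suppose that a ball around $v$ is a tree, rooted at $v$. Give a node $u$ of the ball the value 1 if $u\in D(H\setminus\{\text{proper ancestors of }u\})$, and the value 0 otherwise. By (3), an interior node has value 1 exactly when all its children have value 0.

Call a value *forced within depth $k$* if this recursion produces it for all choices of values $k$ generations below. On the Poisson tree, let $\alpha_k$ be the probability that 1 is forced within depth $k$, and $\beta_k$ the probability that 0 is not. Then $\alpha_0=0$, $\beta_0=1$, $\alpha_{k+1}=f(\beta_k)$ and $\beta_{k+1}=f(\alpha_k)$. Hence $\alpha_k\uparrow\alpha$ and $\beta_k\downarrow\beta$. The fraction $\chi=2|D|/n$ thus satisfies
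$$\alpha-o(1)\le\chi\le\beta+o(1)\quad\text{w.h.p.}$$

*Step 2: Only the two extremes occur.* By Theorems 1(c) and 3(a), $\mathbb E\chi=\mathbb E|I|/n\to\rho$. On the other hand, the edges at a node outside $H$ are independent of $\Gamma$. Equations (3) and (7) therefore give
$$\mathbb E|I|=2\,\mathbb E\big[(n-|H|)(1-c/n)^{|D|}\big]=n\,\mathbb Ef(\chi)+o(n).$$
Thus $\mathbb E[\alpha+\beta-\chi-f(\chi)]\to0$.

Since $f$ is strictly convex and exchanges $\alpha$ and $\beta$, the function $\alpha+\beta-x-f(x)$ vanishes at $\alpha$ and $\beta$ and is positive between them. Hence, for some $\delta_n\to0$, one of the events
$$E_-=\{|\chi-\alpha|\le\delta_n\},\qquad E_+=\{|\chi-\beta|\le\delta_n\}$$
occurs w.h.p. For $\lambda\le e$, they coincide. For $\lambda>e$, each has probability tending to $1/2$, because $\mathbb E\chi\to(\alpha+\beta)/2$. A similar dichotomy is known for sparse matrices over $\mathbb F_2$ [22].

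*Step 3: Degrees inside $D$.* On the tree, say that a neighbor $u$ *sends* 1 or 0 to $v$ if that value is forced at $u$, within some depth, in the branch pointing away from $v$. Otherwise it sends $*$. Let $D_-$ consist of the nodes that receive only 0, and $D_+$ of those that receive no 1.

On $E_-$, the set $D$ differs from the set of nodes forced to 1 within depth $k$ in at most $(\alpha-\alpha_k)n+o(n)$ nodes. The analogous statement holds on $E_+$ for the nodes not forced to 0. Letting $n\to\infty$ and then $k\to\infty$, the degree statistics of $\Gamma[D]$ on $E_\pm$ are those of $D_\pm$ on the tree.

A node of $D_-$ sends 1 to all its neighbors, so it is isolated in $D_-$. Now let $v\in D_+$ receive $j$ stars. A neighbor that sends 0 receives a 1 from elsewhere, so it is not in $D_+$. A neighbor that sends $*$ receives no 1 from elsewhere, and it receives 1 from $v$ exactly when $j=1$. Thus $v$ has degree $j$ in $D_+$ if $j\ge2$, and degree zero otherwise.

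The numbers of ones and stars received are independent Poisson variables with means $\lambda\alpha$ and $\lambda(\beta-\alpha)$. The probability of being a non-isolated node of $D_+$ is therefore
$$\beta-\alpha\big(1+\lambda(\beta-\alpha)\big)=2\kappa .$$

Let $D'$ be the set of non-isolated nodes of $\Gamma[D]$. We conclude that, w.h.p., $|D'|=o(n)$ on $E_-$ and $|D'|=\kappa n+o(n)$ on $E_+$. For $\lambda>e$, on $E_+$, at least $\delta n$ nodes have degree at least three in $\Gamma[D]$, for a constant $\delta>0$.

*Step 4: Comparison with the Karp–Sipser core.* Repeatedly delete a leaf of $\Gamma$ together with its neighbor, which we call its *hub*, until no leaf remains. The remaining non-isolated nodes form the *core* $C$ [11].

A hub is covered by every maximum matching of the current graph. Deleting it with its leaf preserves $\eta$, also after any third node has been removed. Each deletion therefore preserves the edges of $\Gamma[D]$, and $D'\subseteq C$.

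Conversely, we show that no core node is forced to 0. Call a directed edge $u\to v$ *good* if both ends lie in $C$, or if $u$ is a hub and $v$ is not its leaf. All edges into a core node are good.

For a good edge $u\to v$, there is a neighbor $u'\ne v$ of $u$ such that all edges into $u'$ from nodes other than $u$ are good. If $u\in C$, take another core neighbor. If $u$ is a hub, take its leaf, whose other neighbors are earlier hubs. If $u$ sent 1 to $v$ within depth $k$, then $u'$ would send 0 to $u$ within depth $k-1$. Some good edge would then carry a 1 within depth $k-2$. By induction on $k$, no good edge carries a forced 1.

Since $C$ has no isolated nodes, the count of Step 3 gives $|C|\le\kappa n+o(n)$ w.h.p. On $E_+$, we therefore have $|C\setminus D'|=o(n)$ w.h.p.

*Step 5: The core has no sparse balanced cut.* Let $\lambda>e$. Rewiring the core while preserving its degrees changes neither the deletion process nor the probability of $\Gamma$. Given its nodes and their degrees $d_v\ge2$, the core is thus a uniform simple graph.

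Consider degree sequences with $\sum d_v^2=O(n)$ and with at least $\delta n$ degrees of three or more. The configuration model is then simple with probability bounded away from zero [23], so we may work in that model.

Put $L=\sum d_v$. A set of total degree $xL$ sends exactly $j$ edges to its complement with probability
$$\binom{L}{xL}^{-1}\frac{2^j\,(L/2)!}{j!\,\big(\frac{xL-j}2\big)!\,\big(\frac{(1-x)L-j}2\big)!}\,,$$
when the parities permit. Fix $\varepsilon>0$ and suppose that both parts have at least $\varepsilon n$ nodes. Then $x$ is bounded away from 0 and 1. For $j\le\zeta n$, Stirling's formula bounds the probability by
$$e^{\omega(\zeta)n+O(\log n)}\,x^{xL/2}(1-x)^{(1-x)L/2},$$
where $\omega(\zeta)\to0$ as $\zeta\to0$.

The sum of $x^{xL/2}(1-x)^{(1-x)L/2}$ over all sets of total degree $xL$ is at most
$$\prod_v\big(x^{d_v/2}+(1-x)^{d_v/2}\big)\le\big(x^{3/2}+(1-x)^{3/2}\big)^{\delta n},$$
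which is exponentially small. There are $O(n^2)$ choices of $x$ and $j$. For small enough $\zeta$, every such partition therefore has more than $\zeta n$ crossing edges w.h.p.

Now take $\varepsilon<\kappa/4$. Suppose that $E_+$ occurs and that all monomer regions have at most $(\kappa-2\varepsilon)n$ nodes. Some union of regions in $D'$ then has between $\varepsilon n$ and $(\kappa-2\varepsilon)n$ nodes. All core edges leaving it end in $C\setminus D'$, so there are $o(n)$ of them. This is a partition of the excluded kind. Hence, on $E_+$, one monomer region contains all but $o(n)$ nodes of $D'$ w.h.p.

*Step 6: From monomer regions to communities.* For $\lambda\le e$, equation (6) shows that the expected number of states in communities with more than one state is $2\,\mathbb E|D'|=o(n)$. This proves Theorem 3(b) in that case.

For $\lambda>e$, we have $\kappa>0$ by (9). Call a set *giant* if its size differs from $\kappa n$ by at most $\varepsilon_nn$, where $\varepsilon_n\to0$ slowly enough. The number of giant monomer regions is bounded by a constant. W.h.p., it equals one on $E_+$ and zero on $E_-$.

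Let $N$ be the number of giant communities. Equations (6) and (S6), applied conditionally on $G$, give
$$\mathbb EN\to2\cdot\tfrac12=1,\qquad\mathbb E\,N(N-1)\to0 .$$
Thus $\mathbb E(N-1)^2\to0$, and $N=1$ w.h.p.

Finally, the non-giant monomer regions with more than one node contain $o(n)$ nodes in expectation. By (6), the same holds for communities. This proves Theorem 3(b). ∎
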